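# James-Type Theorems for Generalized Vector Variational Inequalities and Their Conjugate Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual of a vector variational inequality is posed on the domain of a conjugate map. We ask whether, as in James's theorem, this domain can contain every operator only in the presence of weak compactness. The answer is yes for the Benson conjugate of a continuous cone-convex single-valued map restricted to a closed convex set, when the cone has a weakly compact base. For the Fenchel (Pareto) conjugate the answer is no in every nonreflexive Banach space, already with two convex criteria. It is also no for the Benson conjugate of convex set-valued maps. With finitely many criteria and a solid cone, a boundedness and growth condition restores the theorem for convex maps. Finally, let a closed convex pointed cone span a nonzero subspace of codimension $k$ in $\mathbb R^p$. A Banach space can be renormed so that the image of its unit ball under every operator onto $\mathbb R^p$ has an efficient point if and only if it has codimension at most $k$ in its bidual.

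**Keywords** Vector variational inequalities · Conjugate maps · Benson proper efficiency · James's theorem · Quasi-reflexive spaces

## 1 Introduction

Duality for variational inequalities goes back to Mosco [1], and vector versions were proposed in [2, 3]. Sach, Kim, Tuan and Lee [4] showed by counterexamples that these versions are incorrect. They introduced two new dual problems, one built on the Fenchel conjugate map $F^*$ and the other on a conjugate map $F_B^*$ defined by the proper efficiency of Benson [5]. The values of both maps consist of attained maxima and may be empty. A basic question is therefore when the dual objective is defined at every operator $u$. This is a hypothesis of the theorems of [3] examined in [4], where it is checked directly in finite-dimensional examples. It is also the statement that the primal problem is solvable for every constant operator.

In the scalar case the question has a complete answer. James [6] proved that a bounded closed convex subset of a Banach space is weakly compact if every continuous functional attains its supremum on it. Versions for functions are due to Calvert and Fitzpatrick [7], Orihuela and Ruiz Galán [8], and Saint Raymond [9]; see also [10, 11]. They show that an everywhere attained conjugate forces relatively weakly compact level sets. Later work restricts the set of functionals [12, 13] or treats finitely many sets at once [14]. These results do not directly cover vector problems, since an efficient point need only maximize one weighted sum of the criteria, with weights that depend on $u$.

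In this paper we show that the two conjugate maps of [4] give opposite answers. Theorem 2.2 concerns continuous cone-convex single-valued maps, closed convex constraints and cones with a weakly compact base. It states that $F_B^*$ is everywhere nonempty exactly when the level sets of all linear perturbations are weakly compact, and exactly when all monotone hemicontinuous inequalities have proper solutions. Theorems 3.1 and 3.2 show that this fails for $F^*$, with two criteria, in every nonreflexive space. It also fails for $F_B^*$ if set-valued maps are allowed.

Section 4 deals with finitely many criteria and with convex maps that are bounded on bounded sets and have either a bounded domain or superlinear growth. For solid cones, weak efficiency is then enough to force compactness (Theorem 4.1). For cones with empty interior, such as the ray used in [4, Example 2.1], solvability for all surjective operators is possible on a domain with interior points exactly when $\dim X^{**}/X$ is at most the codimension of the cone (Theorem 4.2). None of these results assumes separability.

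## 2 Solvability of Vector Variational Inequalities and Benson Conjugate Maps

Let $X$ and $Y$ be real Banach spaces, let $B_X$ be the closed unit ball of $X$, and let $\mathcal U=\mathcal L(X,Y)$. For $z\in X^*$ and $e\in Y$, we write $z\otimes e$ for the operator $x\mapsto z(x)e$. Throughout, $C\ne\{0\}$ is a closed convex pointed cone in $Y$, and $C_0=C\setminus\{0\}$. We denote by $C^+$ (resp. $C^{+i}$) the set of $\lambda\in Y^*$ which are nonnegative on $C$ (resp. positive on $C_0$).

Let $F:X\to2^Y$ have nonempty domain. It is called $C$-convex if $\operatorname{epi}F=\{(x,y):y\in F(x)+C\}$ is convex. Put
$$A(u,F)=\{u(x)-y:(x,y)\in\operatorname{gr}F\},\qquad u\in\mathcal U .$$

**Definition 2.1** (see [4]) The Fenchel and Benson conjugate maps of $F$ are
$$F^*(u)=\{v\in A(u,F):[A(u,F)-v]\cap C_0=\emptyset\},$$
$$F_B^*(u)=\{v\in A(u,F):\operatorname{cl}\operatorname{cone}[A(u,F)-v-C]\cap C=\{0\}\}.$$
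If $\operatorname{int}C\neq\emptyset$, the weak conjugate map $F_w^*$ is defined like $F^*$, with $\operatorname{int}C$ in place of $C_0$.

We have $F_B^*(u)\subset F^*(u)\subset F_w^*(u)$. For $G:X\to2^{\mathcal U}$, the following problems are taken from [4].

*Problem* (P). Find $(x_0,y_0)\in\operatorname{gr}F$ and $u_0\in G(x_0)$ with $u_0(x_0)-y_0\in F^*(u_0)$.

*Problem* $(\mathrm P_B)$. Find $(x_0,y_0)\in\operatorname{gr}F$ and $u_0\in G(x_0)$ with $u_0(x_0)-y_0\in F_B^*(u_0)$.

*Problem* (D). Find $(u_0,v_0)\in\operatorname{gr}F^*$ and $x_0\in G^{-1}(u_0)$ with
$$u(x_0)-v-[u_0(x_0)-v_0]\notin C_0,\qquad\forall (u,v)\in\operatorname{gr}F^*.$$

Every solution of (P) gives a solution of (D), with $v_0=u_0(x_0)-y_0$ [4, Theorem 2.2(i)]. For the constant map $G\equiv\{u\}$, Problem (P) (resp. $(\mathrm P_B)$) is solvable if and only if $F^*(u)$ (resp. $F_B^*(u)$) is nonempty.

We will use two standard scalarization facts.

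**Lemma 2.1**

(i) *If some $\lambda\in C^{+i}$ attains its supremum on $A(u,F)$ at $v$, then $v\in F_B^*(u)$.*

(ii) *Let $\dim Y<\infty$ and let $F$ be $C$-convex. If $v\in F^*(u)$ or $v\in F_w^*(u)$, then some $\lambda\in C^+\setminus\{0\}$ attains its supremum on $A(u,F)$ at $v$.*

*Proof* (i) The functional $\lambda$ is nonpositive on $\operatorname{cl}\operatorname{cone}[A(u,F)-v-C]$ and positive on $C_0$.

(ii) The convex set $A(u,F)-C$ does not meet $v+C_0$ (resp. $v+\operatorname{int}C$), so $v$ is not one of its interior points. A nonzero functional supporting it at $v$ belongs to $C^+$. □

The scalar result on which this section builds is the following.

**Theorem 2.1** (see [9, 10]) *Let $h:X\to\mathbb R\cup\{+\infty\}$ be proper. If $h-z$ attains its infimum for every $z\in X^*$, then the sets $\{h\le r\}$, $r\in\mathbb R$, are relatively weakly compact.*

For the rest of this section, assume that $C$ has a weakly compact base. This means that $C=\operatorname{cone}\Delta$ for a weakly compact convex set $\Delta$ with $0\notin\Delta$, and it is automatic if $\dim Y<\infty$. By separation, $C^{+i}\ne\emptyset$. Fix any $\lambda\in C^{+i}$. Since $\min_\Delta\lambda>0$, the set $C_1=\{c\in C:\lambda(c)\le1\}$ is weakly compact, and there is $\kappa>0$ with
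$$\|c\|\le\kappa\lambda(c),\qquad\forall c\in C.\tag{1}$$

The next lemma is a version, for arbitrary affine minorants, of the scalarization formulas for vector subdifferentials of Valadier [15] and Zowe [16].

**Lemma 2.2** *Let $f:X\to Y$ be continuous and $C$-convex, and let $\ell\le\lambda\circ f$ be a continuous affine function. Then there is a continuous affine map $a:X\to Y$ such that $\lambda\circ a=\ell$ and $f(x)-a(x)\in C$ for all $x\in X$.*

*Proof* Put $h=\lambda\circ f$, and suppose first that $\dim X<\infty$. Let $N$ be the set of all functions $\lambda\circ a$, where $a$ is affine and $f-a$ takes values in $C$. This set is convex and is stable under subtraction of nonnegative constants.

It is also closed. Indeed, if $\lambda\circ a_n\to\ell'$, then for each $x$ the points $f(x)-a_n(x)$ stay in a multiple of $C_1$. By Tychonoff's theorem, $(a_n)$ has a cluster point for pointwise weak convergence, and this cluster point shows that $\ell'\in N$.

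Let $h$ be differentiable at $x$. For $w\in X$, the quotients $[f(x+tw)-f(x)]/t$ decrease in the order of $C$ as $t\downarrow0$, and their images under $\lambda$ converge. By (1), they converge in norm to some $d(w)$, and
$$f(x+w)-f(x)-d(w)\in C.$$
The map $d$ is positively homogeneous and $C$-convex, so $d(w)+d(w')-d(w+w')\in C$. This vector is annihilated by $\lambda$, because $\lambda\circ d=h'(x)$. It is therefore zero, and $d$ is linear. Thus the tangent of $h$ at $x$ belongs to $N$.

Identify the function $z-r$ with $(z,r)\in X^*\times\mathbb R$. Then $N$ is the epigraph of a proper closed convex function $\chi\ge h^*$. We have $\chi^*\le h$, with equality on the dense set of differentiability points of $h$. By continuity $\chi^*=h$, and hence $\chi=h^*$. This gives $\ell\in N$.

For general $X$, we obtain a map $a_E$ on each finite-dimensional subspace $E$. Put $c_E=f-a_E$ on $E$ and $c_E=0$ elsewhere. The net $(c_E)$ has a cluster point $c$ in the product of the weakly compact sets $(h(x)-\ell(x))C_1$, $x\in X$. The map $a=f-c$ is affine and satisfies $\lambda\circ a=\ell$. It is bounded near the origin by (1), so it is continuous. □

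Let $K\subset X$ be convex. A map $g:K\to\mathcal U$ is $C$-monotone if $(g(x)-g(x'))(x-x')\in C$ for all $x,x'\in K$. It is hemicontinuous if each map $t\mapsto g(x+t(x'-x))(x'-x)$ is weakly continuous on $[0,1]$.

**Theorem 2.2** *Let $C$ have a weakly compact base and let $\lambda\in C^{+i}$. Let $K\subset X$ be nonempty, closed and convex, and let $f:X\to Y$ be continuous and $C$-convex. Put*
$$F(x)=\{f(x)\}\ \text{ if }x\in K,\qquad F(x)=\emptyset\ \text{ if }x\notin K.\tag{2}$$
*The following statements are equivalent:*

(i) *$F_B^*(u)\neq\emptyset$ for every $u\in\mathcal U$.*

(ii) *The set $\{x\in K:\lambda(f(x))-z(x)\le r\}$ is weakly compact for all $z\in X^*$ and $r\in\mathbb R$.*

(iii) *Problem $(\mathrm P_B)$ with $G=\{-g\}$ has a solution for every $C$-monotone hemicontinuous map $g:K\to\mathcal U$.*

*If they hold, then Problem* (D) *is solvable for every such $g$. If they hold and $\operatorname{int}K\ne\emptyset$, then $X$ is reflexive.*

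*Proof* (i) ⇒ (ii). Neither statement changes when a continuous affine map is subtracted from $f$. By Lemma 2.2, we may therefore assume that $f(X)\subset C$. Put $h=\lambda\circ f\ge0$, and choose $e\in C$ with $\lambda(e)=1$. Fix $z\in X^*$, let $m=\inf_K(h-z)$, and let $(x_n)\subset K$ be a minimizing sequence. We show that $m$ is attained.

Suppose that $m=-\infty$. Then $z(x_n)\to+\infty$, and $f(x_n)/z(x_n)\in C_1$ for large $n$. Let $c$ be a weak cluster point of the latter sequence. Put $u=z\otimes(c+e)$ and take $v\in F_B^*(u)$. The vectors
$$[u(x_n)-f(x_n)-v]/z(x_n)$$
have $e$ as a weak cluster point. They lie in $\operatorname{cl}\operatorname{cone}[A(u,F)-v-C]$, which is convex and hence weakly closed. This contradicts $v\in F_B^*(u)$.

Thus $m$ is finite. Since $h$ is continuous and convex, the sandwich theorem gives a continuous affine function $\ell$ with $\ell\le h$ on $X$ and $\ell\ge z+m$ on $K$. Let $a$ be given by Lemma 2.2, and put
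$$b(x)=a(x)-[\ell(x)-z(x)-m]e.$$
Then $\lambda\circ b=z+m$, and $f(x)-b(x)\in C$ for $x\in K$. By (1), $f(x_n)-b(x_n)\to0$.

Now apply (i) to $u=b-b(0)$. We obtain $x_0\in K$ with $v=u(x_0)-f(x_0)\in F_B^*(u)$. Since
$$u(x_n)-f(x_n)-v\ \longrightarrow\ f(x_0)-b(x_0)\in C,$$
the definition of $F_B^*(u)$ yields $f(x_0)=b(x_0)$. Hence $h(x_0)-z(x_0)=m$.

As $z$ was arbitrary, Theorem 2.1 applies to each function $h-z$, extended by $+\infty$ outside $K$. The sets in (ii) are closed and convex, so they are weakly compact.

(ii) ⇒ (iii). We follow the classical argument of Minty and Browder. Put $h=\lambda\circ f$ and $T(x)=\lambda\circ g(x)$. By (ii), the sets
$$M(x)=\{w\in K:\langle T(x),w-x\rangle+h(w)\le h(x)\},\qquad x\in K,$$
are weakly compact. If $w=\sum_it_ix_i$ is a convex combination of points of $K$, then $h(w)\le\sum_it_ih(x_i)$ and
$$\sum_it_i\langle T(x_i),w-x_i\rangle=-\frac12\sum_{i,j}t_it_j\langle T(x_i)-T(x_j),x_i-x_j\rangle\le0.$$
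So $w\in M(x_i)$ for some $i$. By the KKM lemma of Fan [17], the sets $M(x)$ have a common point $x_0$. Write down the relation $x_0\in M(x_0+t(x-x_0))$, use the convexity of $h$, divide by $t$ and let $t\downarrow0$. This gives
$$\langle T(x_0),x-x_0\rangle+h(x)-h(x_0)\ge0,\qquad\forall x\in K.$$
By Lemma 2.1(i), $(x_0,f(x_0),-g(x_0))$ solves $(\mathrm P_B)$.

(iii) ⇒ (i). Take $g\equiv-u$.

A solution of $(\mathrm P_B)$ solves (P), and so gives a solution of (D). If $\operatorname{int}K\neq\emptyset$, one of the sets in (ii) contains a ball, and $X$ is reflexive. □

**Remark 2.1** Problem (D) cannot be replaced here by the second dual problem $(\mathrm D_B)$ of [4]. That problem requires a Benson properly efficient point of the set
$$\{u(x_0)-v:(u,v)\in\operatorname{gr}F_B^*\}.\tag{3}$$
Let $Y=\mathbb R^2$ and $C=\mathbb R^2_+$, and let $K$ have more than one point. Given $x_0\in X$, choose $x_1\in K\setminus\{x_0\}$ and $z\in X^*$ with $z(x_0-x_1)=1$. Lemma 2.2, applied to a supporting function at $x_1$, gives an affine minorant $a$ of $f$ with $a(x_1)=f(x_1)$. For $u_n=a-a(0)+z\otimes(n,-1)$, the weight $(1,n)$ shows that $u_n(x_1)-f(x_1)\in F_B^*(u_n)$. Hence (3) contains $a(x_0)+(n,-1)$ for all $n\ge1$. Since $(n,-1)/n\to(1,0)\in C_0$, this set has no Benson properly efficient point.

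## 3 Solvability without Compactness and Fenchel Conjugate Maps

In this section $Y=\mathbb R^2$ and $C=\mathbb R^2_+$, and we write $u=(u_1,u_2)$ with $u_i\in X^*$. We show that Theorem 2.2 needs both proper efficiency and single-valuedness.

Suppose that $X$ is weakly compactly generated, so that there is a weakly compact convex symmetric set $Q\subset B_X$ with dense linear span. Every separable space has this property. Put
$$\sigma(z)=\max_{x\in Q}z(x),\qquad\Phi(z)=\max\{\|z\|^2,\sigma(z)^4\},\qquad\varphi(x)=\sup_{z\in X^*}[z(x)-\Phi(z)].\tag{4}$$
The function $\sigma$ is a weak\* lower semicontinuous norm, and $\sigma\le\|\cdot\|$. Consequently
$$\max\{0,\ r\|x\|-r^4\}\le\varphi(x)\le\tfrac14\|x\|^2,\qquad\forall r\ge1.$$
So $\varphi$ is convex and continuous, and $\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

Enlarging a ball by a compact set is a known way to produce an open set of norm-attaining functionals; see [18, Example 3.29]. Because of the two different powers in (4), every half-line in $X^*$ eventually enters a region of attainment.

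**Lemma 3.1** *Let $\rho\ge0$, and let $z_1,z_2\in X^*$ with $\|z_2\|>\rho$. For all sufficiently large $s$, the function $\varphi-z_1+s(\rho\|\cdot\|-z_2)$ attains its infimum on $X$.*

*Proof* The weak\* compact set $z_2-\rho B_{X^*}$ does not contain $0$, so $\sigma\ge\delta$ on it for some $\delta>0$. For $z\in z_1+s(z_2-\rho B_{X^*})$ we have
$$\sigma(z)\ge s\delta-\|z_1\|,\qquad\|z\|\le\|z_1\|+s(\|z_2\|+\rho).$$
Hence, for all large $s$,
$$\Phi(z)=\sigma(z)^4,\qquad\forall z\in z_1+s(z_2-\rho B_{X^*}).\tag{5}$$

Fix such an $s$. Let $\gamma:X\to[0,+\infty]$ be the Minkowski gauge of $Q$, and put
$$\psi(x)=\sup_{z\in X^*}[z(x)-\sigma(z)^4]=3(\gamma(x)/4)^{4/3}.$$
Then $\psi\ge\varphi$ and $\psi^*=\sigma^4$. Since $\|\cdot\|\le\gamma$, each level set of the proper weakly lower semicontinuous function $\psi-z_1+s(\rho\|\cdot\|-z_2)$ lies in a multiple of $Q$. This function therefore has a minimizer $x_0$.

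By the sum rule, there is a subgradient $w\in B_{X^*}$ of the norm at $x_0$ such that $z=z_1+s(z_2-\rho w)$ belongs to $\partial\psi(x_0)$. By (5), $\psi(x_0)=z(x_0)-\Phi(z)$. Thus, for every $x$,
$$\varphi(x)\ge z(x)-\Phi(z)=\psi(x_0)+z(x-x_0)\ge\varphi(x_0)+z(x-x_0).$$
So $z\in\partial\varphi(x_0)$, and $x_0$ is the required minimizer. □

A weakly compactly generated space has an equivalent strictly convex norm [19]. The assumption on the norm in (i) below can therefore always be met.

**Theorem 3.1** *Let $X$ be weakly compactly generated, and let $\varphi$ be given by* (4).

(i) *Let the norm be strictly convex, and let $F(x)=\{(\varphi(x),\|x\|)\}$. Then $F^*(u)\ne\emptyset$ for every $u\in\mathcal U$.*

(ii) *Let $F(x)$ be the segment with endpoints $(\varphi(x),0)$ and $(0,\varphi(x))$. Then $F_B^*(u)\neq\emptyset$ for every $u\in\mathcal U$.*

*In both cases $\operatorname{epi}F$ is closed and convex. The level set $\{x:(1,1)\in F(x)+C\}$ contains $B_X$, so it is not weakly compact if $X$ is nonreflexive.*

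*Proof* (i) If $\|u_2\|>1$, apply Lemma 3.1 with $\rho=1$ and $z_i=u_i$, and then Lemma 2.1(i) with the weight $(1,s)$.

If $\|u_2\|\le1$, the set of minimizers of $\|\cdot\|-u_2$ is $N=\{x:\|x\|=u_2(x)\}$. By strict convexity, $N$ is $\{0\}$ or a closed half-line. So $\varphi-u_1$ has a minimizer $x_0$ on $N$. A point which is at least as good as $x_0$ for both criteria lies in $N$, and hence has the same two values as $x_0$. Thus $u(x_0)-(\varphi(x_0),\|x_0\|)\in F^*(u)$.

(ii) For $s\ge1$, the minimum of $y_1+sy_2$ over $F(x)$ is $\varphi(x)$. If $u_2\ne0$, Lemma 3.1 with $\rho=0$ shows that the weight $(1,s)$ attains its supremum on $A(u,F)$ for large $s$. The case $u_1\neq0$ is symmetric. If $u=0$, the weight $(1,1)$ attains its supremum at $x=0$. In each case Lemma 2.1(i) applies.

The last assertions follow from the properties of $\varphi$, since in case (ii)
$$F(x)+C=\{y\in\mathbb R^2_+:y_1+y_2\ge\varphi(x)\}.\qquad\square$$

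Combining Theorems 2.2 and 3.1, we find the spaces in which the two conjugate maps lead to the same condition.

**Theorem 3.2** *Let $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. A Banach space $X$ is reflexive if and only if the implication*
$$\operatorname{dom}F^*=\mathcal U\quad\Longrightarrow\quad\operatorname{dom}F_B^*=\mathcal U$$
*holds for every map $F$ of the form* (2), *with $f$ continuous and $C$-convex and $K$ nonempty, closed and convex.*

*Proof* Let $X$ be reflexive and let $\operatorname{dom}F^*=\mathcal U$. After subtracting an affine map, we may assume that $f_1,f_2\ge0$. Put $h=f_1+f_2$. Each function $h-z$ is bounded below on $K$. Otherwise both functions $f_i-z\le h-z$ would tend to $-\infty$ along one sequence, and $F^*((z,z))$ would be empty.

Applying this to $z+z'$, we see that every $z'\in X^*$ is bounded above on $\{x\in K:h(x)-z(x)\le r\}$. This set is therefore bounded, and hence weakly compact. Theorem 2.2 gives $\operatorname{dom}F_B^*=\mathcal U$.

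Let $X$ be nonreflexive. It contains a closed separable nonreflexive subspace $K$. Choose an equivalent strictly convex norm on $K$, and extend it to an equivalent norm on $X$. Take a weakly compact convex symmetric set $Q\subset B_K$ whose span is dense in $K$, and define $\varphi$ on $X$ by (4). This function is convex and continuous. By the Hahn–Banach theorem, its restriction to $K$ is the function (4) of the space $K$.

Let $f=(\varphi,\|\cdot\|)$. Then $\operatorname{dom}F^*=\mathcal U$ by Theorem 3.1(i). On the other hand, $f$ is bounded on $B_K$, so statement (ii) of Theorem 2.2 fails. Hence $\operatorname{dom}F_B^*\ne\mathcal U$. □

**Example 3.1** Let $X=L^1(0,1)$, and let $Q$ be the unit ball of $L^2(0,1)$. Then $\Phi(z)=\max\{\|z\|_\infty^2,\|z\|_2^4\}$. Put $F(x)=\{(\varphi(x),0)\}$. As in [4, Example 2.2], one criterion is linear and the other is superlinear. If $u_2\neq0$, Lemma 3.1 gives a properly efficient point. If $u_2=0$, every point is weakly efficient. So $F_w^*$ is everywhere nonempty. By Theorem 2.1, no continuous real function on $L^1(0,1)$ has an everywhere attained conjugate.

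We do not determine which spaces, beyond the weakly compactly generated ones, carry such examples with $\operatorname{dom}F=X$.

## 4 Solvability under a Growth Condition and Quasi-Reflexive Spaces

In this section $Y=\mathbb R^p$ with the Euclidean norm, and
$$k=p-\dim(C-C),\qquad\Lambda=\{\lambda\in C^+:\|\lambda\|=1\}.$$
Thus $k=0$ means that $\operatorname{int}C\ne\emptyset$. We consider the following condition.

*Condition* (G). The map $F$ sends bounded sets to bounded sets, and
$$\inf\{\lambda(y)/\|x\|:(x,y)\in\operatorname{gr}F,\ \|x\|\ge r,\ \lambda\in\Lambda\}\to+\infty\quad\text{as }r\to\infty .$$

With the convention $\inf\emptyset=+\infty$, this holds whenever $\operatorname{gr}F$ is bounded. For $C=\mathbb R^p_+$, the limit condition says that every criterion grows superlinearly. The map in Theorem 3.1(i) violates it only because its second criterion grows linearly.

The main tool is a construction of one operator for which all weighted sums fail to attain their suprema. It follows the scheme of James [6] and Pryce [20]; see also [18]. Here the sequence consists of operators, and each choice has to serve all weights at once.

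We identify $\mathcal U$ with $(X^*)^p$, so that weak\* convergence is pointwise convergence. For a bounded sequence $(q_n)$ in $\mathcal U$, put
$$H_n=\operatorname{co}\{q_i:i\ge n\},\qquad L=\bigcap_n\operatorname{cl}_{w^*}H_n.$$
The set $L$ is nonempty by weak\* compactness.

**Lemma 4.1** *Let $\Gamma\subset X\times Y$ be nonempty and bounded, and put*
$$S_\lambda(u)=\sup\{\lambda(u(x)-y):(x,y)\in\Gamma\}.$$
*Assume that*
$$S_\lambda(h-q)\ge S_\lambda(0)+2,\qquad\forall h\in H_1,\ q\in L,\ \lambda\in\Lambda.\tag{6}$$
*Then there is $u\in\operatorname{cl}H_1-L$ such that the supremum $S_\lambda(u)$ is not attained for any $\lambda\in\Lambda$.*

*Proof* Each $S_\lambda$ is convex, and $(\lambda,u)\mapsto S_\lambda(u)$ is Lipschitz on bounded sets. Let $V$ be the closed linear span of $(q_n)$; it is separable. Passing to a subsequence can only shrink $H_n$ and $L$, so it preserves (6).

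*Step 1.* We pass to a subsequence for which
$$q\mapsto S_\lambda(w-tq)\ \text{ is constant on }L,\qquad\forall w\in V,\ t\in[0,1],\ \lambda\in\Lambda.\tag{7}$$

Fix $(w,t,\lambda)$ and $\varepsilon>0$, and let $\alpha=\sup_{q\in L}S_\lambda(w-tq)$. Choose $q\in L$ and $(x,y)\in\Gamma$ with
$$\lambda((w-tq)(x)-y)>\alpha-\varepsilon.$$
Infinitely many $q_n$ satisfy this inequality in place of $q$, since otherwise the opposite inequality would hold on some $\operatorname{cl}_{w^*}H_n$. Keep only those terms. On the new set $L$, the function in (7) takes its values in $[\alpha-\varepsilon,\alpha]$.

Repeat this for a countable dense set of triples and for $\varepsilon=1/j$, $j\ge1$, and take a diagonal subsequence. The set $L$ is unaffected by finitely many terms, so (7) holds for the chosen triples. By continuity it holds for all triples. From now on, $H_n$ and $L$ refer to this subsequence. Fix $q^0\in L$, and put $V'=V+\mathbb Rq^0$.

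*Step 2.* We find $h_n\in H_n$ with the following property. Let $D_n=\operatorname{cl}\operatorname{co}\{h_i-q^0:i\ge n\}$. For all $w\in V'$ and $t\in[0,1]$,
$$\sup_{d\in D_n}S_\lambda(w+td)-\inf_{d\in D_n}S_\lambda(w+td)\to0\quad\text{uniformly in }\lambda\in\Lambda.\tag{8}$$

Consider first one function $\chi(h)=S_\lambda(w+t(h-q^0))$. The numbers $\inf_{H_n}\chi$ increase to a finite limit $\alpha$. Choose $h_n\in H_n$ with $\chi(h_n)\le\alpha+1/n$. By convexity,
$$\inf_{H_n}\chi\le\chi\le\alpha+1/n\quad\text{on }\operatorname{co}\{h_i:i\ge n\}.$$
Apply this successively to a countable dense set of triples $(w,t,\lambda)$, each time to the sequence obtained last, and take the diagonal sequence. This gives convergence in (8) for those triples. The Lipschitz property and the compactness of $\Lambda$ then give (8) in full.

Let $m_\lambda(w,t)$ be the common limit of the supremum and the infimum in (8). It is also the limit of $S_\lambda(w+t(h_n-q^0))$, uniformly in $\lambda$. So it is convex in $t$ and continuous in $\lambda$, and $m_\lambda(w,0)=S_\lambda(w)$.

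*Step 3.* We construct $w_n\in V'$, starting from $w_0=0$, such that
$$m_\lambda(w_n,2^{-n})>S_\lambda(w_n)+2^{-n},\qquad\forall\lambda\in\Lambda.\tag{9}$$
For $n=0$ this follows from (6). Suppose that (9) holds. By (8) and the compactness of $\Lambda$, there is an integer $N_n$, larger than those chosen before, with
$$S_\lambda(w_n+2^{-n}d)\ge S_\lambda(w_n)+2^{-n},\qquad\forall d\in D_{N_n},\ \lambda\in\Lambda.\tag{10}$$

Put $t=2^{-n-1}$. Convexity and (9) give
$$m_\lambda(w_n,2t)-m_\lambda(w_n,t)>t,\qquad\forall\lambda\in\Lambda.$$
Consider $w=w_n+t(h_j-q^0)$, and let $j\to\infty$. Then $S_\lambda(w)\to m_\lambda(w_n,t)$. Moreover $m_\lambda(w,t)\to m_\lambda(w_n,2t)$, because $w+tD_j\subset w_n+2tD_j$. Both limits are uniform in $\lambda$ by (8). Hence we can choose $j_{n+1}\ge N_n$ such that
$$w_{n+1}=w_n+2^{-n-1}(h_{j_{n+1}}-q^0)$$
satisfies (9) with $n+1$ in place of $n$.

*Step 4.* Put
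$$s_n=\sum_{i=1}^n2^{-i}h_{j_i},\qquad r_n=\sum_{i>n}2^{n-i}h_{j_i}.$$
These operators belong to $V$, and $r_0=s_n+2^{-n}r_n$. We also have $r_n\in\operatorname{cl}H_{N_n}$ and $r_n-q^0\in D_{N_n}$. With $d=r_n-q^0$, inequality (10) becomes
$$S_\lambda(r_0-q)\ge S_\lambda\big(s_n-(1-2^{-n})q\big)+2^{-n}\tag{11}$$
for $q=q^0$. By (7), it holds for every $q\in L$.

Let $q$ be a weak\* cluster point of $(r_n)$. Then $q\in L$. Put $u=r_0-q$, so that
$$s_n-(1-2^{-n})q=u-2^{-n}(r_n-q).$$
If $S_\lambda(u)$ were attained at $(x,y)$, then (11) would give $\lambda((r_n-q)(x))\ge1$ for all $n$. This contradicts the choice of $q$. □

**Proposition 4.1** *Let $F$ satisfy Condition* (G), *and assume one of the following:*

(a) *$k=0$, and some bounded subset of $\operatorname{dom}F$ is not relatively weakly compact.*

(b) *$\operatorname{int}\operatorname{dom}F\ne\emptyset$, and $\dim X^{**}/X>k$.*

*Then there is a surjective $u\in\mathcal U$ such that no $\lambda\in C^+\setminus\{0\}$ attains its supremum on $A(u,F)$.*

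*Proof* There are a bounded set $B\subset\operatorname{dom}F$ and points $\xi_0,\dots,\xi_k\in X^{**}$, linearly independent modulo $X$, with the following property. The weak\* closure of $B$ in $X^{**}$ contains points $\eta_0,\dots,\eta_{2k}$ which are equal modulo $X$ to $\xi_0,\pm\xi_1,\dots,\pm\xi_k$. In case (a), take the given subset as $B$ and a point of its weak\* closure outside $X$ as $\xi_0$. In case (b), take a ball as $B$ and use Goldstine's theorem.

Since $X$ is infinite-dimensional, we can choose $u_0\in\mathcal U$ and a finite-dimensional subspace $E\subset X$ with $u_0(E)=Y$. By Condition (G), the numbers
$$M=\sup\{\lambda(u_0(x)-y):(x,y)\in\operatorname{gr}F,\ \lambda\in\Lambda\},$$
$$M'=\inf\{\lambda(u_0(x)-y):x\in B,\ y\in F(x),\ \lambda\in\Lambda\}$$
are finite.

Take $e_0$ in the relative interior of $C$, and let $e_1,\dots,e_k$ span a complement of $C-C$. If $\lambda\in C^+$ and $\lambda(e_0)=0$, then $\lambda$ vanishes on $C-C$. Therefore
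$$\max\{\lambda(e_0),|\lambda(e_1)|,\dots,|\lambda(e_k)|\}$$
has a positive minimum on $\Lambda$. By the Hahn–Banach theorem, there is a continuous linear map $T:X^{**}\to Y$ with $T|_X=0$ and $T\xi_j=e_j$. After multiplying $T$ by a large number, we have
$$\max_i\lambda(T\eta_i)\ge M-M'+3,\qquad\forall\lambda\in\Lambda.\tag{12}$$

Apply Helly's lemma to the coordinates of $T$. It gives $\beta>0$ such that, on any finite-dimensional subspace of $X^{**}$, the map $T$ agrees with $q^{**}$ for some $q\in\mathcal U$ with $\|q\|\le\beta$. We can thus choose alternately operators $q_n$ with $\|q_n\|\le\beta$ and points $x_{n,i}\in B$, $0\le i\le2k$, such that
$$q_n^{**}\eta_i=T\eta_i,\qquad q_n|_E=0,\qquad q_n(x_{m,i})=0\quad(m<n),$$
$$\|q_m(x_{n,i})-T\eta_i\|\le1\quad(m\le n).$$
Every $q\in L$ vanishes on $E$ and at all the points $x_{n,i}$. So, for $h\in H_1$, $q\in L$ and all large $n$,
$$\|(h-q)(x_{n,i})-T\eta_i\|\le1,\qquad 0\le i\le 2k.\tag{13}$$

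By Condition (G), we can choose $r$ so large that $B\subset rB_X$ and that, whenever $\lambda\in\Lambda$ and $\|u-u_0\|\le2\beta$, every maximizer of $\lambda(u(x)-y)$ on $\operatorname{gr}F$ has $\|x\|\le r$. The set
$$\Gamma=\{(x,y-u_0(x)):(x,y)\in\operatorname{gr}F,\ \|x\|\le r\}$$
is bounded. For this set $S_\lambda(0)\le M$, while (12) and (13) give $S_\lambda(h-q)\ge M+2$. So (6) holds.

Let $u'$ be the operator given by Lemma 4.1, and put $u=u_0+u'$. Since $u'|_E=0$, the operator $u$ is surjective. Since $\|u'\|\le2\beta$, a maximizer of some $\lambda\in\Lambda$ on $A(u,F)$ would give a point of $\Gamma$ at which $S_\lambda(u')$ is attained. No such point exists. □

**Theorem 4.1** *Let $Y=\mathbb R^p$ and $\operatorname{int}C\neq\emptyset$. Let $F$ satisfy Condition* (G) *and have a closed convex epigraph. The following statements are equivalent:*

(i) *$F_w^*(u)\ne\emptyset$ for every surjective $u\in\mathcal U$.*

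(ii) *Every bounded subset of $\operatorname{dom}F$ is relatively weakly compact.*

(iii) *$F_B^*(u)\neq\emptyset$ for every $u\in\mathcal U$.*

*Proof* Lemma 2.1(ii) and Proposition 4.1(a) show that (i) implies (ii). Clearly (iii) implies (i).

Assume (ii), and take $u\in\mathcal U$ and $\lambda\in C^{+i}$. By Condition (G), a maximizing sequence for $\lambda(u(x)-y)$ on $\operatorname{gr}F$ is bounded. By (ii), it has a weak cluster point $(x_0,y')$, and this point lies in $\operatorname{epi}F$. Choose $y_0\in F(x_0)$ with $y'-y_0\in C$. Then $(x_0,y_0)$ is a maximizer, and Lemma 2.1(i) gives (iii). □

When the cone has empty interior, reflexivity is replaced by quasi-reflexivity of order at most $k$.

**Theorem 4.2** *Let $Y=\mathbb R^p$ and $k=p-\dim(C-C)$. For a Banach space $X$, the following statements are equivalent:*

(i) *There is a $C$-convex map $F$ satisfying Condition* (G), *with $\operatorname{int}\operatorname{dom}F\ne\emptyset$, such that $F^*(u)\neq\emptyset$ for every surjective $u\in\mathcal U$.*

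(ii) *$\dim X^{**}/X\le k$.*

(iii) *For some equivalent norm, the map $F$ equal to $\{0\}$ on $B_X$ and to $\emptyset$ elsewhere satisfies $F^*(u)\neq\emptyset$ for every surjective $u\in\mathcal U$.*

*Proof* Lemma 2.1(ii) and Proposition 4.1(b) show that (i) implies (ii). Clearly (iii) implies (i).

Assume (ii). We use three known facts. First, $X$ is isomorphic to the dual of a Banach space $Z$ with $\dim Z^{**}/Z=\dim X^{**}/X$ [21]. Second, such a space $Z$ is the direct sum of a reflexive space and a separable space [22], so it is weakly compactly generated. Third, a weakly compactly generated space has an equivalent norm whose dual norm is strictly convex [19]. We may thus assume that $X=Z^*$ is strictly convex and that $Z$ has codimension at most $k$ in $X^*$.

Let $u$ be surjective, and let $\lambda_0\in C^{+i}$. The space $N=\mathbb R\lambda_0+C^\perp$ has dimension $k+1$. So there is a nonzero $\lambda\in N$ with $\lambda\circ u\in Z$. Changing its sign if necessary, we have $\lambda\in C^+$.

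The functional $\lambda\circ u$ is weak\* continuous, and it is nonzero because $u$ is surjective. It therefore attains its maximum on $B_X$ at exactly one point $x_0$. If $x\in B_X$ and $u(x)-u(x_0)\in C$, then $\lambda(u(x))\ge\lambda(u(x_0))$, and so $x=x_0$. Hence $u(x_0)\in F^*(u)$. □

**Example 4.1** Let $Y=\mathbb R^2$ and $C=\operatorname{cone}\{(1,1)\}$, as in [4, Example 2.1], so that $k=1$. The James space $J$ is nonreflexive and has codimension one in its bidual [23]. It can therefore be renormed so that Problem (P), with $F$ as in Theorem 4.2(iii), is solvable for every constant operator of rank two. No equivalent norm on $J\times J$, $c_0$ or $\ell^1$ has this property. For $C=\mathbb R^2_+$, no equivalent norm on $J$ has it.

The restriction to rank two is needed. If $z\in J^*$ does not attain its norm, then $F^*(z\otimes(1,1))=\emptyset$.

Linear subspaces consisting, apart from $0$, of functionals which do not attain their norm were studied in [24]. Proposition 4.1 determines which finite dimensions occur for every equivalent norm. The case $d=1$ below is James's characterization of reflexivity.

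**Corollary 4.1** *Let $d\ge1$ be an integer. Then $\dim X^{**}/X\ge d$ if and only if, for every equivalent norm on $X$, the space $X^*$ has a $d$-dimensional subspace in which no nonzero functional attains its norm.*

*Proof* Suppose that $\dim X^{**}/X\ge d$. Apply Proposition 4.1(b) with $p=d$, with a ray as $C$, and with $F$ equal to $\{0\}$ on $B_X$ and to $\emptyset$ elsewhere. Since $C^+\cup(-C^+)=Y^*$ and $B_X$ is symmetric, the subspace $\{\lambda\circ u:\lambda\in Y^*\}$ has the required property.

Suppose that $\dim X^{**}/X<d$, and renorm $X$ as $Z^*$, as in the proof of Theorem 4.2. Every $d$-dimensional subspace of $X^*$ then contains a nonzero element of $Z$, and this element attains its norm. □

## References

1. Mosco, U.: Dual variational inequalities. J. Math. Anal. Appl. **40**, 202–206 (1972)
2. Yang, X.Q.: Vector variational inequality and its duality. Nonlinear Anal. **21**, 869–877 (1993)
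3. Goh, C.J., Yang, X.Q.: Duality in Optimization and Variational Inequalities. Taylor & Francis, London (2002)
4. Sach, P.H., Kim, D.S., Tuan, L.A., Lee, G.M.: Duality results for generalized vector variational inequalities with set-valued maps. J. Optim. Theory Appl. **136**, 105–123 (2008)
5. Benson, H.P.: An improved definition of proper efficiency for vector maximization with respect to cones. J. Math. Anal. Appl. **71**, 232–241 (1979)
6. James, R.C.: Weakly compact sets. Trans. Am. Math. Soc. **113**, 129–140 (1964)
7. Calvert, B., Fitzpatrick, S.: In a nonreflexive space the subdifferential is not onto. Math. Z. **189**, 555–560 (1985); erratum, **235**, 627 (2000)
8. Orihuela, J., Ruiz Galán, M.: A coercive James's weak compactness theorem and nonlinear variational problems. Nonlinear Anal. **75**, 598–611 (2012)
9. Saint Raymond, J.: Weak compactness and variational characterization of the convexity. Mediterr. J. Math. **10**, 927–940 (2013)
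10. Moors, W.B.: Weak compactness of sublevel sets. Proc. Am. Math. Soc. **145**, 3377–3379 (2017)
11. Cascales, B., Orihuela, J., Ruiz Galán, M.: Compactness, optimality, and risk. In: Computational and Analytical Mathematics, pp. 161–218. Springer, New York (2013)
12. Cascales, B., Orihuela, J., Pérez, A.: One side James' compactness theorem. arXiv:1508.00496
13. Orihuela, J.: Conic James' compactness theorem. arXiv:1610.02763
14. Delbaen, F., Orihuela, J.: A multiset version of James's theorem. J. Funct. Anal.
15. Valadier, M.: Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné. Math. Scand. **30**, 65–74 (1972)
16. Zowe, J.: Subdifferentiability of convex functions with values in an ordered vector space. Math. Scand. **34**, 69–83 (1974)
17. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
18. Moors, W.B., White, S.: James' weak compactness theorem: an exposition. arXiv:1705.06406
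19. Amir, D., Lindenstrauss, J.: The structure of weakly compact sets in Banach spaces. Ann. Math. **88**, 35–46 (1968)
20. Pryce, J.D.: Weak compactness in locally convex spaces. Proc. Am. Math. Soc. **17**, 148–155 (1966)
21. Civin, P., Yood, B.: Quasi-reflexive spaces. Proc. Am. Math. Soc. **8**, 906–911 (1957)
22. Valdivia, M.: On a class of Banach spaces. Stud. Math. **60**, 11–13 (1977)
23. James, R.C.: A non-reflexive Banach space isometric with its second conjugate space. Proc. Natl. Acad. Sci. USA **37**, 174–177 (1951)
24. Acosta, M.D., Aizpuru, A., Aron, R.M., García-Pacheco, F.J.: Functionals that do not attain their norm. Bull. Belg. Math. Soc. Simon Stevin **14**, 407–418 (2007)
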